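# Convex estimation of BLP models with high-dimensional random coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Berry, Levinsohn and Pakes (1995) demand model when arbitrarily many characteristics carry normal random coefficients, with a covariance matrix that need be neither sparse nor of low rank. The number of products is fixed, and the controls, mean utilities and parameters are bounded in norm. The substantive assumption is a product-level instrument that shifts mean utility additively. Given the controls, it is independent of the rest of mean utility and has an exponential-family density. First, we show that the covariance of utilities is globally identified from market-level data and can be estimated from $T$ markets by $O(\log T)$ convex programs. The error is $O_p(T^{-1/4})$ for any number of characteristics, and this rate is minimax optimal. Second, we obtain confidence intervals of length $O(T^{-1/2})$ for smooth functionals such as average diversion ratios. These require that $o(T^{1/4})$ principal components capture all but a vanishing part of the controls, at no particular rate.

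## 1 Introduction

Empirical work on differentiated products relies on random coefficients to generate realistic substitution. In the model of Berry, Levinsohn and Pakes (1995), two products are close substitutes when they are similar in characteristics over which tastes vary. The covariance matrix of tastes therefore drives diversion ratios, merger effects and the gains from new goods.

In practice this matrix is kept very small. Of the 25 applications surveyed by Goldszmidt et al. (2026), only one freely estimates an off-diagonal entry, and it has two random coefficients. Compiani, Morozov and Seiler (2026) reduce text and image embeddings to a few principal components before estimation. Jin (2026) lets high-dimensional characteristics enter *mean* utility, but keeps the number of taste parameters fixed and locates them by grid search. That paper leaves high-dimensional random coefficients open.

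There are three obstacles. The GMM criterion is nonconvex, and grid search is infeasible in high dimensions. Global identification is normally assumed, and is hard to check. Finally, the usual orthogonal moment requires inverting a high-dimensional Jacobian.

We overcome all three for normal tastes, a fixed number of products and norm-bounded primitives. The assumption that makes this possible is an additive shifter of mean utility with a conditional exponential-family density, independent of the rest of mean utility given the controls. One example is a cost shock or price experiment with additive pass-through and a homogeneous price coefficient. Another is a demand shifter assigned after prices are set. In that case pricing is unrestricted and price may have a random coefficient.

The first contribution is a globally convergent estimator (Theorem 3.1). The shifter gives an unbiased signal of each market's substitution matrix, up to a common scale. At the observed shares, the model's substitution matrix is the gradient of a concave function of the taste covariance, so matching the two is a convex program. A contraction recovers the scale. The error bound is free of the dimension and is minimax optimal (Theorem 3.2). No rank or completeness condition is imposed. The dependence of mean utility on characteristics is an arbitrary bounded function that is never estimated.

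The second contribution is $\sqrt T$ inference on smooth functionals under a weak tail condition on the principal components (Theorem 4.1). The orthogonal moment is built in one pass through the data, without inverting the Jacobian or assuming that its inverse is sparse. The intervals remain valid when the covariance matrix is singular or zero.

Our exogeneity assumption is stronger than the mean independence in Jin (2026), so the two sets of results are not nested. Proposition 2.1 shows that some strengthening is unavoidable if identification is to be proved. The assumption does not generally hold exactly when Bertrand prices respond to the shifter. Theorem 3.1 bounds the error caused by such a departure, but does not give consistency under it.

**Literature Review.** First, the paper belongs to the literature on high-dimensional BLP models. Gillen et al. (2019) and Jin (2026) treat high-dimensional mean utility. The closest paper on heterogeneity is Sawada and Kawaguchi (2020), who allow random coefficients on a fixed number of sparse indices. They assume identification and solve a nonconvex program. Here the covariance matrix may be dense and of full rank, and both identification and global convergence are proved.

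Second, it relates to work on the nonconvexity of BLP estimation (Knittel and Metaxoglou, 2014). Jin and Xie (2026) show that even optimal instruments can produce spurious roots. Forneron and Zhong (2023) prove global convergence of Gauss–Newton under an assumed global rank condition. Salanié and Wolak (2022) obtain a linear problem by approximating the model. Fox et al. (2011) obtain a convex one on a grid of tastes, whose size grows exponentially with the dimension. Convexity of the share inversion in *mean utilities* is well known (Li, 2018; Galichon and Salanié, 2022). We use curvature in the covariance, which we derive from Cordero-Erausquin's (2019) inequality for the matrix log-concavity of Raufi (2013).

Third, several devices are borrowed. The shifter assumption is close to the special regressor of Lewbel (2000) and the control function of Petrin and Train (2010). As in Borusyak, Caceres Bravo and Hull (2025), characteristics may be endogenous. The signal is an average derivative (Stoker, 1986), and integrating a monotone link gives a matching loss (Auer, Herbster and Warmuth, 1996). Rates use the effective dimension of Caponnetto and De Vito (2007). The inference step combines sample splitting (Chernozhukov et al., 2018) and balancing (Hirshberg and Wager, 2021) with the approachability argument of Blackwell (1956). Deshpande et al. (2018) construct debiasing weights sequentially in a different problem.

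**Organization of the Paper.** Section 2 reviews the standard model. Section 3 gives the estimator and its rate, Section 4 treats inference, and Section 5 concludes. All proofs are in the appendices.

**Notation.** The Euclidean or Frobenius norm is $\|\cdot\|$, with inner product $\langle\cdot,\cdot\rangle$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. We write $\operatorname{sym}(A)=(A+A')/2$, and $B^*$ for an adjoint. The unit vectors of $\mathbb R^J$ are $e_1,\dots,e_J$, with $e_0=0$ and $\mathbf 1=\sum_je_j$. The sample average over markets is $\mathbb E_T$. The derivative of $\varphi$ with respect to $\Omega$ in a symmetric direction $A$ is $\partial_\Omega\varphi[A]$. The constants $c$ and $C$, and those hidden in $\lesssim$, do not depend on $T$, the dimension of the controls or the distribution of the data.

## 2 Standard BLP Model

### 2.1 Framework

Each market has $J$ products and an outside good. Consumer $i$ has utility $U_{i0t}=\epsilon_{i0t}$ and

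$$U_{ijt}=y_{jt}+x_{jt}'\nu_i+\epsilon_{ijt},\qquad y_{jt}=f_{u0}(x_{jt})+\alpha_0p_{jt}+\beta_0z_{jt}+\xi_{jt}.$$

The $\epsilon_{ijt}$ are i.i.d. extreme value, and $\nu_i\sim N(0,\Sigma_0)$ is independent of them. The vector $x_{jt}\in\mathbb R^{d_x}$ may include price, although $f_{u0}$ depends only on its other entries. Let $X_t$ have rows $x_{jt}'$. Tastes affect market $t$ only through the $J\times J$ matrix $X_t\Sigma_0X_t'$.

Put $L(y)=\log(1+\sum_je^{y_j})$, $\pi=\nabla L$ and $\pi_0=1-\sum_{j\ge1}\pi_j$. With $V(s)=\operatorname{diag}(s)-ss'$, we have $\nabla^2L=V(\pi)$. For $\Omega\succeq0$ and $\zeta\sim N(0,\Omega)$, define

$$W(y,\Omega)=\mathbb E\,L(y+\zeta),\qquad f_s(y,\Omega)=\nabla W(y,\Omega),$$

where $\nabla$ acts on $y$. Observed shares are $s_t=f_s(y_t,X_t\Sigma_0X_t')$.

When all inside and outside shares are positive, the problem

$$F(s,\Omega)=\min_y\{W(y,\Omega)-s'y\}$$

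has a unique solution $y(s,\Omega)$, the inversion of Berry (1994). The *substitution matrix* implied by $\Omega$ at shares $s$ is

$$H(s,\Omega)=\nabla^2W(y(s,\Omega),\Omega).$$

### 2.2 Estimation

The standard estimator makes the residual from $y(s_t,X_t\Sigma X_t')$ orthogonal to functions of the instruments. The underlying mean-independence restriction can fail to identify a single variance, even when price is an exact function of the instrument.

**Proposition 2.1.** *Let $x_{jt}=1$, let $z_t$ be uniform on $[-1,1]^J$, and let $p_t=-z_t$. There is a bounded $\xi_t$ such that the shares $s_t=f_s(-p_t+\xi_t,0)$ satisfy*

$$\mathbb E[y(s_t,\Sigma\mathbf 1\mathbf 1')+p_t\mid z_t]=0$$

*both for $\Sigma=0$ and for $\Sigma=1$.*

## 3 BLP Models with High-Dimensional Random Coefficients

### 3.1 Framework

Let $v_t\in\mathbb R^{d_v}$ be a vector of controls that has $\operatorname{vec}(X_t)$ as a subvector. The observation $w_t$ contains $(v_t,z_t,p_t,s_t)$. The dimensions $d_x$ and $d_v$ and the distribution of the data may vary with $T$.

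**Condition 3.1 (Additive shifter).**

(i) Markets are i.i.d., and
$$y_t=\gamma_0z_t+u_t+r_t,$$
where $\gamma_0$ is a scalar and $u_t$ is independent of $z_t$ given $v_t$.

(ii) Given $v_t$, the shifter has density $q(\cdot\,;\Pi_0v_t)$ on $\mathcal Z=[-1,1]^J$, where
$$q(z;\eta)=\exp\{\eta'\tau(z)-\Lambda(\eta)\}.$$
Here $\Lambda$ is the normalizing function and $\tau$ is known and continuous. The components of $\tau$ and the constant function are linearly independent.

**Remark 1.** The term $r_t$ is an arbitrary specification error. It is zero in the following two designs.

- *Cost shifter.* Price has no random coefficient, $\beta_0=0$, and $p_t=\beta_pz_t+\epsilon_t^p$. The pair $(\epsilon_t^p,\xi_t)$ is independent of $z_t$ given $v_t$, and its components may be arbitrarily dependent. Then $\gamma_0=\alpha_0\beta_p$.
- *Demand shifter.* Price is part of $x_{jt}$, and $z_t$ is independent of $\xi_t$ given $v_t$. An example is display or advertising randomized after prices are set. Then $\gamma_0=\beta_0$, under any pricing rule.

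The sign of $z_t$ is chosen to make $\gamma_0$ positive. Part (ii) covers a normal shifter with a linear mean and unknown covariance, if $v_t$ contains a constant and markets with $z_t\notin\mathcal Z$ are discarded.

**Condition 3.2 (Boundedness).** The objects $J$, $\tau$ and $M\ge1$ are fixed and known, and $\|u_t\|,\|r_t\|\le M$. For $a=2$ or $a=1$, the parameter $\theta_0=(\Pi_0,\Sigma_0,\gamma_0)$ lies in

$$\Theta=\{\|\Pi\|_a\le M\}\times\{\Sigma\succeq0,\ \|\Sigma\|_a\le M\}\times[1/M,M].$$

In the *dense case* $a=2$, the norm is Frobenius and $\|v_t\|\le M$. In the *$\ell_1$ case* $a=1$, we require $\|v_t\|_\infty\le M$.

**Remark 2.** The dense case suits normalized embeddings. The $\ell_1$ case corresponds to the norm bounds in Jin (2026). Neither limits the number of nonzero coefficients, and $M$ need not be small.

A market depends on $\theta$ only through

$$\vartheta=(\eta,\Omega,\gamma)=B(v)\theta:=(\Pi v,\ X\Sigma X',\ \gamma).$$

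The map $B(v)$ is linear. It sends $\Theta$ into the fixed compact convex set

$$\mathcal K=\{\|\eta\|\le M^2\}\times\{\Omega\succeq0,\ \|\Omega\|\le JM^3\}\times[1/M,M].$$

Write $\vartheta_0=(\eta_0,\Omega_0,\gamma_0)=B(v)\theta_0$. Errors are measured by $\|\Delta\|_{L^2}^2=\mathbb E\|B(v)\Delta\|^2$, with $\Delta$ held fixed in the expectation.

### 3.2 Convex Estimation of $\theta_0$

The estimator uses two properties of the share inversion. The first makes the search over $\Sigma$ convex.

**Proposition 3.1.** *The gradient of $2F(s,\cdot)$ is $H(s,\cdot)$. If $(e_j-e_k)'\Omega(e_j-e_k)\le\mu$ for all $0\le j,k\le J$, then every symmetric $A$ satisfies*

$$e^{-4\mu}\|A\|_s^2\le-\langle A,\partial_\Omega H(s,\Omega)[A]\rangle\le e^{2\mu}\|A\|_s^2,$$

*where $\|A\|_s^2=\operatorname{tr}(AV(s)AV(s))$.*

The second property supplies an instrument for $\gamma_0$ that is nearly insensitive to errors in $\Omega$, including large ones. Integrals in $z$ are over $\mathcal Z$.

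**Proposition 3.2.** *For each $\varepsilon>0$ there is a polynomial $k$, depending only on $(J,M,\varepsilon)$, such that $\int k=0$, $\int kz_1=1$ and*

$$\left|\int k(z)\,\partial_\Omega y_1\big(f_s(\gamma z+u,\tilde\Omega),\Omega\big)[A]\,dz\right|\le\varepsilon\|A\|.$$

*The bound holds for all symmetric $A$, all $\|u\|\le M$, and all $\gamma,\Omega,\tilde\Omega$ in the ranges allowed by $\mathcal K$.*

Fix such a $k$, and let $\kappa(z)=\prod_j(1-z_j^2)^2$. Define $\rho=(\rho_1,\rho_2,\rho_3)$ by

$$\begin{aligned}
\rho_1(w,\vartheta)&=\nabla\Lambda(\eta)-\tau(z),\\
\rho_2(w,\vartheta)&=-\frac{\gamma\kappa(z)H(s,\Omega)+\operatorname{sym}(s\nabla\kappa(z)')}{q(z;\eta)},\\
\rho_3(w,\vartheta)&=\frac{k(z)\{\gamma z_1-y_1(s,\Omega)\}}{q(z;\eta)}.
\end{aligned}$$

Let $w^\circ$ be $w$ with $s$ replaced by $s^\circ=f_s(\gamma_0z+u,\Omega_0)$, so that $w^\circ=w$ when $r=0$. Then

$$\mathbb E[\rho(w^\circ,\vartheta_0)\mid v,u]=0.\tag{1}$$

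For $\rho_1$ this is the score identity. For $\rho_2$, the Jacobian of $s^\circ$ in $z$ is $\gamma_0H(s^\circ,\Omega_0)$. The numerator is therefore the symmetrized Jacobian of $\kappa s^\circ$, which integrates to zero because $\kappa$ vanishes on the boundary. For $\rho_3$ the conditional mean is $-u_1\int k=0$.

The estimator has three steps. Each optimization is over the relevant factor of $\Theta$ and need only be solved to within $1/T$ of its minimum value.

- **Step A.** Let $\hat\Pi$ minimize $\mathbb E_T[\Lambda(\Pi v)-\tau(z)'\Pi v]$.

- **Step B.** For a given $\gamma$, let $\hat\Sigma(\gamma)$ minimize
$$-\mathbb E_T\left[\frac{2\gamma\kappa(z)F(s,X\Sigma X')+s'X\Sigma X'\nabla\kappa(z)}{q(z;\hat\Pi v)}\right].\tag{2}$$

- **Step C.** Start from any $\gamma\in[1/M,M]$. Replace it by the projection onto that interval of
$$\gamma-\mathbb E_T\,\rho_3\big(w,(\hat\Pi v,X\hat\Sigma(\gamma)X',\gamma)\big).$$
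After $\lceil\log_2T\rceil$ updates, call the result $\hat\gamma$ and set $\hat\theta=(\hat\Pi,\hat\Sigma(\hat\gamma),\hat\gamma)$.

**Remark 3.** By Proposition 3.1, the criterion (2) is convex in every sample, with gradient $\mathbb E_T[X'\rho_2X]$. In the dense case this gradient is Lipschitz uniformly in the dimension, so $O(T)$ projected gradient steps suffice. Each step needs one share inversion per market and one eigendecomposition. We treat the $J$-dimensional integrals and inversions as exact.

The polynomial $k$ does not depend on the data, but it comes from a separation argument and is not in closed form. It may make the constants large. If $\gamma_0$ is known, neither $k$ nor Step C is needed.

### 3.3 Theory for the convergence rate of $\hat\theta$

Let $K=\mathbb E[B(v)^*B(v)]$ and $N(\lambda)=\operatorname{tr}\{K(K+\lambda)^{-1}\}$. In the dense case $\operatorname{tr}K\le C$, so

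$$\tfrac12\le N(\lambda)\le\min\{\dim\theta,\ C/\lambda\}\qquad(0<\lambda\le1).$$

The lower bound comes from the coordinate $\gamma$.

**Theorem 3.1 (Convergence).** *Suppose Conditions 3.1 and 3.2 hold. Let $k$ be given by Proposition 3.2 for a fixed $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on $(J,\tau,M)$.*

*(i) In the dense case, every $\lambda\in(0,1]$ with $\lambda\ge\mathbb E\|r_t\|^2$ satisfies*

$$P\big(\|\hat\theta-\theta_0\|_{L^2}^2>C\lambda\big)\le C\,\frac{N(\lambda)}{\lambda T},$$

*where $C$ depends only on $(J,\tau,M,k)$. In particular, if $r_t=0$, then in every dimension*

$$\mathbb E\|\hat\theta-\theta_0\|_{L^2}^2\le CT^{-1/2}.$$

*(ii) In the $\ell_1$ case, if $r_t=0$ and $\log d_v=o(T)$, then*

$$\|\hat\theta-\theta_0\|_{L^2}^2=O_p\Big(\sqrt{\log(d_v\vee T)/T}\Big).$$

**Remark 4.** The estimator does not depend on $\lambda$. For $r_t=0$, part (i) also gives the parametric bound $O_p(\dim\theta/T)$ on the squared error. Consistency implies that $\gamma_0$ and $X_t\Sigma_0X_t'$ are globally identified. So is $\Sigma_0$, unless $X_t\Delta X_t'=0$ almost surely for some symmetric $\Delta\ne0$.

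**Theorem 3.2 (Optimality).** *Let $d_x\ge\sqrt T$. For every estimator $\tilde\Sigma$ there is a distribution satisfying Conditions 3.1 and 3.2 in the dense case, with $r_t=0$, $\Pi_0=0$ and $\gamma_0=1$, under which*

$$\mathbb E\|(0,\tilde\Sigma-\Sigma_0,0)\|_{L^2}^2\ge cT^{-1/2}.$$

## 4 Neyman Orthogonal Estimation of Functionals

### 4.1 Estimation

The parameter of interest is

$$\psi_0=\langle b,\theta_0\rangle+\mathbb E\,m(w,\vartheta_0),$$

where $b$ and $m$ are known.

**Condition 4.1 (Smooth functional).** For a fixed known $M'$, the function $m(w,\cdot)$ and its first two derivatives are bounded in norm by $M'$ on $\mathcal K$. In addition, $|\langle b,\Delta\rangle|\le M'\,\mathbb E\|B(v)\Delta\|$ for all $\Delta$.

**Remark 5.** Examples include $\gamma_0$, the average diversion ratio with $m=-H_{jk}/H_{jj}$, and average counterfactual shares with $m=f_{s,j}(y(s,\Omega)+\gamma\bar z,\Omega)$ for a fixed shift $\bar z$.

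The variance of the price coefficient is covered if, given product 1's other characteristics, its price has a density bounded below on an interval of fixed length. The reason is that $x_{1t}'\Delta x_{1t}$ is a quadratic in price whose leading coefficient is the relevant entry of $\Delta$.

In the cost-shifter design with bounded prices, $\beta_p=\mathbb E[k(z)p_1/q(z;\eta_0)]$. A confidence set for $\alpha_0$ follows by inverting tests of $\gamma_0-\alpha\beta_p=0$.

Split the markets into folds $I_1,I_2,I_3$ of size $n=\lfloor T/3\rfloor$. For $a=(a_1,a_2,a_3)$ partitioned like $\vartheta$, let

$$\chi(a)=\left(R_1\frac{a_1}{\|a_1\|},\ R_2\frac{a_2}{\|a_2\|},\ R_3\frac{a_3}{|a_3|}\right),\qquad 0/0=0.$$

The constants $R_i$ are those of Lemma A.4 and depend only on $(J,\tau,M,M',k)$.

1. On $I_1$, compute $\hat\theta$ and the sample average $\hat K$ of $B(v)^*B(v)$. Put $\hat\vartheta_t=B(v_t)\hat\theta$ and $\hat P=(\hat K+\lambda)^{-1}$.

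2. Number the markets of $I_2$ from $1$ to $n$. Starting at $S_0=0$, set
$$\begin{aligned}
h_t(v)&=\chi\big(B(v)\hat PS_{t-1}\big),\\
g_t&=b+B(v_t)^*\{\nabla_\vartheta m(w_t,\hat\vartheta_t)-\partial_\vartheta\rho(w_t,\hat\vartheta_t)^*h_t(v_t)\},\\
S_t&=S_{t-1}+g_t.
\end{aligned}$$
Let $\hat h=n^{-1}\sum_th_t$.

3. On $I_3$, let $\check\psi$ and $\hat\sigma^2$ be the sample mean and variance of
$$\varphi_t=\langle b,\hat\theta\rangle+m(w_t,\hat\vartheta_t)-\langle\hat h(v_t),\rho(w_t,\hat\vartheta_t)\rangle.$$

The vector $S_t$ accumulates the derivative of the moment with respect to $\theta$. Each new instrument $h_t$ pushes that sum back toward zero, so the average instrument makes the moment nearly orthogonal.

### 4.2 Theory for the asymptotic normality of $\check\psi$

**Condition 4.2 (Spectral tail).** The sequence $\lambda=\lambda_T$ satisfies $\lambda\sqrt T\to0$ and $N(\lambda)/(\lambda T)\to0$.

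**Remark 6.** In the dense case such a sequence exists whenever $\mathbb E\|v-P_lv\|^2\to0$ for orthogonal projections $P_l$ of rank $l=o(T^{1/4})$, however slow the convergence. This is automatic if $v$ consists of the first $d_v$ coordinates of a fixed bounded random element of $\ell^2$.

To see the claim, let $P_x$ project onto the span of the $J$ product blocks of vectors in the range of $P_l$. The parameters with $\Pi=\Pi P_l$ and $\Sigma=P_x\Sigma P_x$ form a subspace of dimension $O(1+l^2)$. The trace of $K$ on its orthogonal complement is $O(\mathbb E\|v-P_lv\|^2)$. Hence $N(\lambda)\le o(\sqrt T)+o(1)/\lambda$, and it suffices to let $\lambda\sqrt T$ tend to zero slowly.

**Theorem 4.1 (Inference).** *Suppose Conditions 3.1, 3.2, 4.1 and 4.2 hold in the dense case, with $r_t=0$ and $k$ as in Theorem 3.1. Then*

$$\sqrt n(\check\psi-\psi_0)=\frac1{\sqrt n}\sum_{t\in I_3}\big(\varphi_t-\mathbb E[\varphi_t\mid I_1,I_2]\big)+O_p(\lambda\sqrt T),\tag{3}$$

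*and the summands are bounded by a constant.*

*Let $\varsigma_T=(\lambda\sqrt T)^{1/2}$, and let $c_a$ be the $1-a/2$ standard normal quantile. The interval*

$$\check\psi\pm c_a(\hat\sigma\vee\varsigma_T)/\sqrt n$$

*has length $O(T^{-1/2})$ and asymptotic coverage at least $1-a$. If $1/\hat\sigma=O_p(1)$, then*

$$\sqrt n(\check\psi-\psi_0)/\hat\sigma\xrightarrow{d}N(0,1).$$

**Remark 7.** The theorem holds along every sequence of distributions that satisfies its conditions. It does not require $\Sigma_0$ to lie in the interior of the parameter space. We make no claim of efficiency.

## 5 Conclusion

With normal tastes and an additive, conditionally independent shifter, the search over random coefficients can be replaced by convex programming. Under Conditions 3.1 and 3.2 with $r_t=0$, a dense covariance matrix of any dimension can be estimated at the minimax rate in the norm $\|\cdot\|_{L^2}$. A weak spectral condition then gives $\sqrt T$ inference on smooth functionals. Whether a comparable method exists when equilibrium prices respond nonadditively to the shifter remains open, as does the case of a growing number of products.

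## A Appendix: Lemmas

For a $C^2$ map $g$ from $\mathbb R^J$ to the positive definite $J\times J$ matrices, and a matrix $U$ with columns $U_1,\dots,U_J$, define

$$\mathcal Q_g(U)=\Big(\sum_a(\partial_ag)U_a\Big)'g^{-1}\Big(\sum_a(\partial_ag)U_a\Big)-\sum_{a,b}U_a'(\partial_a\partial_bg)U_b.$$

**Lemma A.1** (Cordero-Erausquin, 2019, Theorem 4). *Suppose that $\int\|g\|<\infty$, and that $\mathcal Q_g(U)\ge0$ at every point and for every $U$. Every $C^1$ map $\phi:\mathbb R^J\to\mathbb R^J$ with $\int\phi'g\phi<\infty$ satisfies*

$$\min_{h\in\mathbb R^J}\int(\phi-h)'g(\phi-h)\le\int\sup_U\Big\{2\sum_aU_a'g\,\partial_a\phi-\mathcal Q_g(U)\Big\},$$

*where the integrals are over $\mathbb R^J$.*

Let $\mathcal D_A=\sum_{a,b}A_{ab}\partial_a\partial_b$, acting on $y$.

**Lemma A.2.** *The functions $F$, $y$ and $H$ are smooth in $(s,\Omega)$, with derivatives continuous up to the boundary of the cone $\Omega\succeq0$. With $W$ evaluated at $y(s,\Omega)$,*

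$$\partial_\Omega F[A]=\tfrac12\langle A,H\rangle,\qquad\partial_\Omega y[A]=-\tfrac12H^{-1}\nabla\mathcal D_AW,$$

$$-2\langle A,\partial_\Omega H[A]\rangle=Q(A):=(\nabla\mathcal D_AW)'H^{-1}\nabla\mathcal D_AW-\mathcal D_A^2W.$$

*Moreover, $\|\partial_\Omega y[A]\|\le C_J\|A\|$ for all $s$ and $\Omega$, where $C_J$ depends only on $J$.*

Under Conditions 3.1 and 3.2, the shares $s$ and $s^\circ$ lie in a fixed compact convex subset of the open simplex. The density $q$ is bounded above and away from zero on $\mathcal K$. Thus $\rho$ and its first two derivatives in $(s,\vartheta)$ are bounded. There is also a fixed $c_0\in(0,1/2]$ with $\mathbb E[\kappa(z)\mid v]\ge2c_0$.

**Lemma A.3.** *Let $\mathcal E$ be the event that $\mathbb E_T\|r\|^2\le2\lambda$ and that, for all $\theta\in\Theta$ and $\Delta=\theta-\theta_0$,*

$$|(\mathbb E_T-\mathbb E)\,\omega\|B\Delta\|^2|\le c_0(\|\Delta\|_{L^2}^2+\lambda)\quad\text{for }\omega\in\{1,\kappa(z)\},\tag{4}$$

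$$|\mathbb E_T\langle\rho_i(w^\circ,\vartheta_0),(B\Delta)_i\rangle|\le\sqrt\lambda\,\|\Delta\|_{L^2}+\lambda\quad\text{for }i=1,2,\tag{5}$$

$$|(\mathbb E_T-\mathbb E)\rho_3(w^\circ,B\theta)|\le\sqrt\lambda.\tag{6}$$

*In the setting of Theorem 3.1(i), $P(\mathcal E^c)\lesssim N(\lambda)/(\lambda T)$. In the setting of Theorem 3.1(ii), $P(\mathcal E)\to1$ for $\lambda=C\sqrt{\log(d_v\vee T)/T}$ with $C$ large enough.*

**Lemma A.4.** *Suppose Conditions 3.1 and 3.2 hold with $r=0$, and let $\Gamma(v)=\mathbb E[\partial_\vartheta\rho(w,\vartheta_0)\mid v]$. If $\varepsilon$ is below a threshold depending only on $(J,\tau,M)$, there are constants $R_1,R_2,R_3$ such that, almost surely,*

$$\langle\chi(a),\Gamma(v)a\rangle\ge2M'\|a\|\quad\text{for all }a.$$

## B Appendix: Proofs of Lemmas and Propositions

**Proof of Lemma A.2.** All derivatives of $L$ of positive order are bounded. Hence $W$ is smooth and satisfies the heat equation $\partial_\Omega W[A]=\frac12\mathcal D_AW$, with derivatives continuous on the closed cone. Since $\nabla^2W\succ0$, the implicit function theorem applies to $\nabla W=s$ and gives the formula for $\partial_\Omega y$. The envelope theorem gives $\partial_\Omega F$. Differentiating $\langle A,H\rangle=\mathcal D_AW$ gives

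$$\langle A,\partial_\Omega H[A]\rangle=\tfrac12\mathcal D_A^2W+(\nabla\mathcal D_AW)'\partial_\Omega y[A]=-\tfrac12Q(A).$$

For the uniform bound, write

$$\nabla^2W=\sum_{0\le j<k\le J}\varpi_{jk}(e_j-e_k)(e_j-e_k)',\qquad\varpi_{jk}=\mathbb E[\pi_j\pi_k].$$

Since $|\partial_a\log\pi_j|\le1$, we have $|\partial_a\varpi_{jk}|\le2\varpi_{jk}$. So $\nabla\mathcal D_AW=\sum_a(\partial_a\nabla^2W)Ae_a$ is a linear combination of the vectors $\varpi_{jk}(e_j-e_k)$, with coefficients at most $C_J\|A\|$ in absolute value.

Let $\phi=H^{-1}(e_j-e_k)$ and $\phi_0=0$. On the complete graph on $\{0,\dots,J\}$ with weights $\varpi$, the Laplacian of $\phi$ equals $1$ at $j$, $-1$ at $k$ and $0$ elsewhere. By the maximum principle every $\phi_l$, including $\phi_0$, lies in $[\phi_k,\phi_j]$. Also

$$\phi_j-\phi_k=\phi'H\phi\ge\varpi_{jk}(\phi_j-\phi_k)^2.$$

Therefore $\|\varpi_{jk}H^{-1}(e_j-e_k)\|_\infty\le1$, which proves the bound. ∎

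**Proof of Proposition 2.1.** Let $\ell$ be the logistic function and $t(y)=\log\sum_{j\ge1}e^{y_j}$. A random intercept does not alter relative inside shares, so

$$y(f_s(y,0),\mathbf 1\mathbf 1')=y+g(t(y))\mathbf 1,$$

where $g$ solves $\mathbb E\,\ell(t+g(t)+\nu)=\ell(t)$ for $\nu\sim N(0,1)$. The function $g$ is odd, and it is bounded by Lemma A.2. Also $g(1)>0$, because $\ell(1+x)+\ell(1-x)<2\ell(1)$ for $x\neq0$.

Choose $\delta>0$ with $(1-\delta)g(1)>\delta\sup|g|$. Given $z$, consider the two-point law with mean $t(z)$ that puts mass $1-\delta$ at $1$. Under this law $g$ has positive mean. Replacing $1$ by $-1$ makes that mean negative. A mixture of the two laws therefore gives a bounded $Y$ with $\mathbb E[Y\mid z]=t(z)$ and $\mathbb E[g(Y)\mid z]=0$.

Take $\xi=(Y-t(z))\mathbf 1$. Then $t(z+\xi)=Y$, and both restrictions hold. ∎

**Proof of Proposition 3.1.** The gradient formula is in Lemma A.2, so it remains to bound $Q(A)$. By continuity we may take $\Omega\succ0$. Put $y=y(s,\Omega)$, $\pi=\pi(y+\zeta)$, $V=V(\pi)$ and $V_s=V(s)$. Then $\mathbb E\pi=s$ and $\mathbb EV=H$.

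*Step 1: plain logit.* The derivatives of $L$ are the cumulants of $e_I$, where $I$ has probabilities $(\pi_0,\dots,\pi_J)$. For $Z=(e_I-\pi)'A(e_I-\pi)$, the formulas for third and fourth cumulants give

$$\nabla\mathcal D_AL=\operatorname{Cov}(e_I,Z),\qquad\mathcal D_A^2L=\operatorname{Var}(Z)-2\operatorname{tr}(AVAV).$$

The points $e_0,\dots,e_J$ are affinely independent, so $Z$ is an affine function of $e_I$. Its variance is therefore $(\nabla\mathcal D_AL)'V^{-1}\nabla\mathcal D_AL$, and

$$(\nabla\mathcal D_AL)'V^{-1}\nabla\mathcal D_AL-\mathcal D_A^2L=2\operatorname{tr}(AVAV).\tag{7}$$

*Step 2: moments of choice probabilities.* Write $\zeta=\Omega^{1/2}\nu$ with $\nu$ standard normal. The gradient of $\log\pi_j$ in $\nu$ is $\sum_{k\ge0}\pi_k\Omega^{1/2}(e_j-e_k)$, which has norm at most $\sqrt\mu$. With $l_j=\mathbb E\log\pi_j$, Gaussian concentration gives $\mathbb E\pi_j^t\le e^{tl_j+t^2\mu/2}$ for all real $t$. Together with Jensen's inequality, this gives $e^{l_j}\le s_j\le e^{l_j+\mu/2}$. By Cauchy–Schwarz, for $0\le j,k\le J$,

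$$\mathbb E[\pi_j\pi_k]\le e^{2\mu}s_js_k,\qquad\mathbb E\frac1{\pi_j}\le\frac{e^\mu}{s_j},\qquad\mathbb E\frac1{\pi_j\pi_k}\le\frac{e^{3\mu}}{s_js_k}.\tag{8}$$

*Step 3: upper bound.* We have

$$Q(A)=\sup_h\mathbb E[2h'\nabla\mathcal D_AL-h'Vh-\mathcal D_A^2L].$$

Moving the supremum inside and using (7) gives $Q(A)\le2\,\mathbb E\operatorname{tr}(AVAV)$. Since $V\preceq\sum_{j\ge0}\pi_j(e_j-s)(e_j-s)'$, it follows from (8) that

$$Q(A)\le2\sum_{j,k\ge0}\mathbb E[\pi_j\pi_k]\{(e_j-s)'A(e_k-s)\}^2\le2e^{2\mu}\|A\|_s^2.$$

*Step 4: the variance inequality.* Let $f$ be the density of $\zeta$ and put $g=fV$. Multiplying a matrix weight by $f$ multiplies $\mathcal Q$ by $f$ and adds the term $-f\sum_{a,b}(\partial_a\partial_b\log f)U_a'VU_b$. Since $V=\nabla^2L$, the form $\mathcal Q_V(U)$ is the left side of (7) at $\bar U=\operatorname{sym}(U)$. Thus

$$\mathcal Q_g(U)=f\{2\operatorname{tr}(\bar UV\bar UV)+\operatorname{tr}(U'VU\Omega^{-1})\}\ge0.$$

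Apply Lemma A.1 to $\phi(\zeta)=A\Omega^{-1}\zeta$. Gaussian integration by parts gives

$$\mathbb E[V\phi]=\nabla\mathcal D_AW,\qquad\mathbb E[\phi'V\phi]=\mathcal D_A^2W+\operatorname{tr}(AHA\Omega^{-1}).$$

The left side of the lemma is therefore $\operatorname{tr}(AHA\Omega^{-1})-Q(A)$. Completing the square on the right side and cancelling the common trace, we obtain

$$Q(A)\ge\mathbb E\inf_U\big\{\operatorname{tr}((A-U)'V(A-U)\Omega^{-1})+2\operatorname{tr}(\bar UV\bar UV)\big\}.$$

Fix a symmetric matrix $Y$. The first term in braces is at least $2\langle A-U,Y\rangle-\operatorname{tr}(YV^{-1}Y\Omega)$. The second is at least $2\langle U,Y\rangle-\frac12\operatorname{tr}(YV^{-1}YV^{-1})$. Hence

$$Q(A)\ge2\langle A,Y\rangle-\mathbb E\big[\operatorname{tr}(YV^{-1}Y\Omega)+\tfrac12\operatorname{tr}(YV^{-1}YV^{-1})\big].\tag{9}$$

*Step 5: lower bound.* Let $\|Y\|_*^2=\operatorname{tr}(YV_s^{-1}YV_s^{-1})$. Because $V^{-1}=\sum_{j\ge1}e_je_j'/\pi_j+\mathbf 1\mathbf 1'/\pi_0$, (8) implies

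$$\mathbb EV^{-1}\preceq e^\mu V_s^{-1},\qquad\mathbb E\operatorname{tr}(YV^{-1}YV^{-1})\le e^{3\mu}\|Y\|_*^2.$$

In addition,

$$\operatorname{tr}(\Omega V_s)=\tfrac12\sum_{j,k\ge0}s_js_k(e_j-e_k)'\Omega(e_j-e_k)\le\mu/2,$$

so $\Omega\preceq(\mu/2)V_s^{-1}$. The expectation in (9) is then at most $\frac12(\mu e^\mu+e^{3\mu})\|Y\|_*^2\le\frac12e^{4\mu}\|Y\|_*^2$. Taking $Y=2e^{-4\mu}V_sAV_s$ gives $Q(A)\ge2e^{-4\mu}\|A\|_s^2$. ∎

**Proof of Proposition 3.2.** Let $\mathcal I$ be the compact set of admissible $\iota=(\gamma,u,\tilde\Omega,\Omega,A)$ with $\|A\|\le1$. For $z\in\mathbb R^J$, put

$$\phi_\iota(z)=\partial_\Omega y_1(f_s(\gamma z+u,\tilde\Omega),\Omega)[A].$$

By Lemma A.2, this function is jointly continuous and bounded on $\mathcal I\times\mathbb R^J$.

The logit probabilities are holomorphic and bounded by $\sqrt2$ on the tube $\max_j|\operatorname{Im}y_j|<\pi/4$. The same is true of the components of $f_s(\cdot,\Omega)$, for every $\Omega$. On compact real sets the inverse Jacobian is uniformly bounded. The holomorphic inverse function theorem therefore shows that each real $z$ has a complex neighborhood on which all the $\phi_\iota$ are holomorphic with a common bound.

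Consequently, for every finite signed measure $\nu$ on $\mathcal I$, the mixture $\phi_\nu=\int\phi_\iota\,d\nu$ is bounded and real analytic on $\mathbb R^J$. The function $z_1-\phi_\nu$ cannot be constant on $\mathcal Z$. Otherwise analyticity would make it constant on $\mathbb R^J$, although it is unbounded there. Thus $z_1$ lies outside

$$\mathcal C=\{\phi_\nu+c:\ \|\nu\|_{TV}\le2/\varepsilon,\ c\in\mathbb R\}\subset L^2(\mathcal Z).$$

This set is convex. It is closed because it is the sum of a weakly compact set and a line. By strict separation, some $k\in L^2(\mathcal Z)$ satisfies $\int kz_1>\sup_{\phi\in\mathcal C}\int k\phi$. This forces

$$\int k=0,\qquad\int kz_1>\frac2\varepsilon\sup_\iota\Big|\int k\phi_\iota\Big|.$$

Both properties persist when $k$ is replaced by a sufficiently close mean-zero polynomial. Normalizing so that $\int kz_1=1$ completes the proof. ∎

**Proof of Lemma A.3.** Define the dual norms $\|\Delta\|_{\pm\lambda}^2=\langle\Delta,(K+\lambda)^{\pm1}\Delta\rangle$.

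*Dense case.* Here $\operatorname{tr}(B^*B)\le C$ and $\Theta$ has bounded diameter. So $\|\Delta\|_\lambda^2\le\|\Delta\|_{L^2}^2+C\lambda$ for $\Delta\in\Theta-\theta_0$.

For (4), let $Z=\omega(K+\lambda)^{-1/2}B^*B(K+\lambda)^{-1/2}$. Then $0\preceq Z\preceq(C/\lambda)I$ and $\mathbb E\operatorname{tr}Z\le N(\lambda)$. Hence

$$\mathbb E\|(\mathbb E_T-\mathbb E)Z\|^2\lesssim\frac{N(\lambda)}{\lambda T}.\tag{10}$$

Inequality (4) holds whenever $\|(\mathbb E_T-\mathbb E)Z\|$ is below a small constant, so Markov's inequality applies.

For (5), every bounded random vector $a$ satisfies

$$\mathbb E\|B^*a\|_{-\lambda}^2\lesssim\mathbb E\operatorname{tr}\{B(K+\lambda)^{-1}B^*\}=N(\lambda).\tag{11}$$

Let $a$ equal $\rho_i(w^\circ,\vartheta_0)$ in block $i$ and zero elsewhere. By (1), $\mathbb E\|\mathbb E_TB^*a\|_{-\lambda}^2\lesssim N(\lambda)/T$. Inequality (5) holds whenever $\|\mathbb E_TB^*a\|_{-\lambda}\le c\sqrt\lambda$, and Markov's inequality applies again.

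For (6), the function $\rho_3$ is bounded and Lipschitz in $\vartheta$. Symmetrization and the vector contraction inequality (Maurer, 2016) give

$$\mathbb E\sup_\theta|(\mathbb E_T-\mathbb E)\rho_3(w^\circ,B\theta)|\lesssim T^{-1/2}+\mathbb E\sup_\theta\langle\theta-\theta_0,\mathbb E_TB^*\epsilon\rangle,\tag{12}$$

where the $\epsilon_t$ are vectors of independent signs. The right side is $O(T^{-1/2})$. By the Efron–Stein inequality, the supremum on the left has variance $O(1/T)$. So (6) fails with probability $O(1/(\lambda T))$.

Finally, $\operatorname{Var}(\mathbb E_T\|r\|^2)\lesssim\lambda/T$, so the bound on $\mathbb E_T\|r\|^2$ also fails with probability $O(1/(\lambda T))$. Since $N(\lambda)\ge1/2$, the claim follows.

*The $\ell_1$ case.* The entries of $B$ are bounded and $\|\Delta\|_1\le C$. By Hoeffding's inequality and a union bound, all entries of $(\mathbb E_T-\mathbb E)\omega B^*B$ and of $\mathbb E_TB^*a$ are at most $C\sqrt{\log(d_v\vee T)/T}$ in absolute value, with probability tending to one. This gives (4) and (5). The right side of (12) is $O(\lambda)=o(\sqrt\lambda)$, which gives (6). ∎

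**Proof of Lemma A.4.** Partition $\Gamma$ according to $(\eta,\Omega,\gamma)$. Then $\Gamma_{11}=\nabla^2\Lambda(\eta_0)$ and $\Gamma_{12}=\Gamma_{13}=0$. Conditional independence gives

$$\langle A,\Gamma_{22}A\rangle=-\gamma_0\,\mathbb E\Big[\int\kappa\,\langle A,\partial_\Omega H[A]\rangle\,dz\ \Big|\ v\Big].$$

By Condition 3.1(ii) and Proposition 3.1, both $\Gamma_{11}$ and $\Gamma_{22}$ are at least $c_2I$. The blocks $\Gamma_{21}$ and $\Gamma_{23}$ have operator norm at most $C_2$. The constants $c_2$ and $C_2$ do not depend on $k$.

By Proposition 3.2, $\Gamma_{33}=1$ and $\Gamma_{32}$ has norm at most $\varepsilon$. The block $\Gamma_{31}$ has norm at most some $C_3$, which may depend on $k$. Hence

$$\begin{aligned}
\langle\chi(a),\Gamma a\rangle\ge{}&(c_2R_1-C_2R_2-C_3R_3)\|a_1\|\\
&+(c_2R_2-\varepsilon R_3)\|a_2\|+(R_3-C_2R_2)|a_3|.
\end{aligned}$$

Let $\varepsilon\le\min\{1,c_2/(2C_2)\}$, and take

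$$R_2=8M'/c_2,\qquad R_3=C_2R_2+2M',\qquad R_1=(2M'+C_2R_2+C_3R_3)/c_2.$$

Each of the three coefficients is then at least $2M'$. ∎

## C Appendix: Proofs of Main Theorems

**Proof of Theorem 3.1.** We may assume $\lambda\ge1/T$, since otherwise the probability bound is trivial. By Lemma A.3, it suffices to prove $\|\hat\theta-\theta_0\|_{L^2}^2\lesssim\lambda$ on $\mathcal E$. The constants in Steps 1 and 2 do not depend on $k$.

*Step 1: the density of the shifter.* Let $\Delta=(\hat\Pi-\Pi_0,0,0)$. The function $\Lambda$ is strongly convex on compact sets. Comparing the criterion at $\hat\Pi$ and $\Pi_0$, and using (5), gives

$$c\,\mathbb E_T\|B\Delta\|^2\le\sqrt\lambda\,\|\Delta\|_{L^2}+2\lambda.$$

By (4), $\|\Delta\|_{L^2}^2\le2\,\mathbb E_T\|B\Delta\|^2+\lambda$. Therefore

$$\|\Delta\|_{L^2}^2+\mathbb E_T\|B\Delta\|^2\lesssim\lambda.\tag{13}$$

*Step 2: the covariance at an arbitrary scale.* Fix any $\gamma\in[1/M,M]$. Now let

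$$\Delta=(0,\hat\Sigma(\gamma)-\Sigma_0,0),\qquad x^2=\mathbb E_T\kappa\|B\Delta\|^2,\qquad\delta=\sqrt\lambda+|\gamma-\gamma_0|.$$

By Proposition 3.1, the criterion (2) at $\hat\Sigma(\gamma)$ exceeds its linear approximation at $\Sigma_0$ by at least $cx^2$. So

$$cx^2\le-\mathbb E_T\big\langle\rho_2(w,(\hat\Pi v,\Omega_0,\gamma)),(B\Delta)_2\big\rangle+\lambda.$$

Since $\kappa+\|\nabla\kappa\|\lesssim\sqrt\kappa$,

$$\|\rho_2(w,(\hat\Pi v,\Omega_0,\gamma))-\rho_2(w^\circ,\vartheta_0)\|\lesssim\sqrt\kappa\,\big(\|(\hat\Pi-\Pi_0)v\|+|\gamma-\gamma_0|+\|r\|\big).$$

Cauchy–Schwarz, (5), (13) and $\mathbb E_T\|r\|^2\le2\lambda$ now give

$$cx^2\le\sqrt\lambda\,\|\Delta\|_{L^2}+2\lambda+Cx\delta.$$

By (4), $\|\Delta\|_{L^2}\lesssim x+\sqrt\lambda$. Thus $x\lesssim\delta$, and for all $\gamma$ simultaneously,

$$\|(0,\hat\Sigma(\gamma)-\Sigma_0,0)\|_{L^2}\le C_1\big(\sqrt\lambda+|\gamma-\gamma_0|\big).\tag{14}$$

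*Step 3: contraction for the scale.* In the average of $\rho_3$ in Step C, make three replacements in turn: $w$ by $w^\circ$, then $\mathbb E_T$ by $\mathbb E$, then $\hat\Pi$ by $\Pi_0$. Each changes the average by at most $C\sqrt\lambda$, by the bound on $r$, (6) and (13) respectively.

With $\Omega=X\hat\Sigma(\gamma)X'$, what remains is

$$\mathbb E\int k(z)\{\gamma z_1-y_1(s^\circ,\Omega)\}\,dz=\gamma-\gamma_0-\mathbb E\int k(z)\{y_1(s^\circ,\Omega)-y_1(s^\circ,\Omega_0)\}\,dz.$$

Integrate Proposition 3.2 along the segment from $\Omega_0$ to $\Omega$. The last term is at most $\varepsilon\,\mathbb E\|\Omega-\Omega_0\|$ in absolute value. Projection onto $[1/M,M]$ cannot increase the distance to $\gamma_0$. By (14), the updated value $\gamma^+$ therefore satisfies

$$|\gamma^+-\gamma_0|\le\varepsilon C_1|\gamma-\gamma_0|+C\sqrt\lambda.$$

Let $\varepsilon_0$ be the smaller of $1/(2C_1)$ and the threshold in Lemma A.4. Neither depends on $k$, so the choice is not circular. After $\lceil\log_2T\rceil$ updates,

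$$|\hat\gamma-\gamma_0|\le M/T+2C\sqrt\lambda.$$

Together with (13) and (14), this proves the bound on $\mathcal E$.

For the bound in expectation, the squared error is bounded by a constant, and it exceeds $C\lambda$ with probability at most $\min\{1,C/(\lambda^2T)\}$. Integrating over $\lambda$ gives $CT^{-1/2}$. ∎

**Proof of Theorem 3.2.** Let $d=\lceil\sqrt T\rceil$. Let $x_{1t}$ be drawn uniformly from the first $d$ coordinate vectors, and set all other controls to zero. Independently, let $z_t$ be uniform and let $u_t$ have density $f(u)\propto(1-\|u\|^2)_+^2$.

Consider the $2^d$ diagonal matrices $\Sigma$ whose first $d$ diagonal entries lie in $\{0,\delta\}$ and whose other entries vanish. Here $\delta=c_1d^{-1/2}$ with $c_1\le1$. All these models satisfy the conditions. The loss is $d^{-1}\sum_{i\le d}(\tilde\Sigma_{ii}-\Sigma_{ii})^2$.

Given $(v,z)$, shares have density

$$f(y(s,\Omega)-z)/\det H(s,\Omega).$$

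This density vanishes outside a fixed compact subset of the open simplex. By Lemma A.2 and the Lipschitz continuity of $\sqrt f$, its square root is Lipschitz in $\Omega$.

Two models that differ in one diagonal entry have different conditional laws only on an event of probability $1/d$. The squared Hellinger distance between their $T$-market laws is therefore at most $CT\delta^2/d\le Cc_1^2$. For small $c_1$, their total variation distance is at most $1/2$. Assouad's lemma (Tsybakov, 2009) then bounds the maximal risk below by $c\delta^2\gtrsim T^{-1/2}$. ∎

**Proof of Theorem 4.1.** Put $\hat\Delta=\hat\theta-\theta_0$. By Theorem 3.1, (10) and Condition 4.2, with probability tending to one,

$$\|\hat\Delta\|_\lambda^2\lesssim\lambda,\qquad\tfrac12(K+\lambda)\preceq\hat K+\lambda\preceq2(K+\lambda).\tag{15}$$

Condition on a first fold that satisfies (15). The norm $\|S\|_P^2=\langle S,\hat PS\rangle$ is then equivalent to $\|S\|_{-\lambda}^2$.

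*Step 1: approximate orthogonality.* For a bounded instrument $h$, define

$$G(h)=b+\mathbb E\big[B^*\{\nabla_\vartheta m(w,B\hat\theta)-\partial_\vartheta\rho(w,B\hat\theta)^*h(v)\}\big].$$

The conditional mean of $g_t$ given the earlier markets is $G(h_t)$. Condition 4.1 gives $\|b\|_{-\lambda}\le M'$. Since $h_t$ is bounded, (11) then gives $\mathbb E\|g_t\|_P^2\lesssim N(\lambda)$.

Fix the earlier markets and put $a(v)=B(v)\hat PS_{t-1}$. By (15), $\mathbb E\|a\|^2\le2\|S_{t-1}\|_P^2$. The Jacobian $\partial_\vartheta\rho$ is Lipschitz, so Condition 4.1 and Lemma A.4 yield

$$\begin{aligned}
\langle\hat PS_{t-1},G(h_t)\rangle&\le2M'\,\mathbb E\|a\|-\mathbb E\langle\chi(a),\Gamma(v)a\rangle+C\,\mathbb E\big[\|a\|\,\|B\hat\Delta\|\big]\\
&\le C\sqrt\lambda\,\|S_{t-1}\|_P.
\end{aligned}$$

Let $\mathcal M=\max_{t\le n}\mathbb E\|S_t\|_P^2$. Expanding $\|S_{t-1}+g_t\|_P^2$ and summing over $t$ gives

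$$\mathcal M\lesssim n\sqrt{\lambda\mathcal M}+nN(\lambda).$$

Hence $\mathcal M\lesssim n^2\lambda+nN(\lambda)$.

Because $G$ is affine,

$$nG(\hat h)=S_n-\sum_t\{g_t-G(h_t)\}.$$

The last sum is a martingale whose expected squared $P$-norm is $O(nN(\lambda))$. Therefore

$$\mathbb E\|G(\hat h)\|_{-\lambda}^2\lesssim\lambda+N(\lambda)/n\lesssim\lambda.\tag{16}$$

*Step 2: the bias.* Holding $\hat h$ fixed, let

$$\Phi(\theta)=\langle b,\theta\rangle+\mathbb E[m(w,B\theta)-\langle\hat h(v),\rho(w,B\theta)\rangle].$$

Equation (1) gives $\Phi(\theta_0)=\psi_0$. By construction, $\Phi(\hat\theta)=\mathbb E[\varphi_t\mid I_1,I_2]$ and $\nabla\Phi(\hat\theta)=G(\hat h)$. The instrument and the second derivatives in $\vartheta$ are bounded. Taylor's theorem, (15) and (16) therefore give

$$|\Phi(\hat\theta)-\psi_0|\le\|G(\hat h)\|_{-\lambda}\|\hat\Delta\|_\lambda+C\|\hat\Delta\|_{L^2}^2=O_p(\lambda).$$

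This proves (3).

*Step 3: coverage and normality.* Given the first two folds, the summands in (3) are i.i.d., centered and bounded. Call their variance $\sigma^2$. The remainder in (3) is $O_p(\varsigma_T^2)=o_p(\varsigma_T)$. Since $\lambda T\to\infty$, we also have $\varsigma_T\ge T^{-1/4}$ for large $T$.

On the event $\sigma\ge T^{-1/3}$, the Berry–Esseen error for the standardized sum is $O(1/(\sigma\sqrt n))=o(1)$. Chebyshev's inequality gives $\hat\sigma/\sigma\to1$ in probability. The conditional coverage is therefore at least $1-a-o_p(1)$.

On the event $\sigma<T^{-1/3}$, the whole right side of (3) is $o_p(\varsigma_T)$, so the conditional coverage tends to one. Boundedness of $\hat\sigma$ gives the stated length.

Finally, suppose that $1/\hat\sigma=O_p(1)$. Since $\hat\sigma^2-\sigma^2=O_p(n^{-1/2})$, the first event has probability tending to one. Asymptotic normality follows from (3) and Slutsky's lemma. ∎
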